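# When Do Dominant Eigenvectors Solve Interpretable Kernel Dimension Reduction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpretable kernel dimension reduction (IKDR) looks for a linear projection of the data that maximizes a kernel dependence measure. The iterative spectral method (ISM) treats this non-convex problem by repeatedly replacing the projection with the dominant eigenvectors of a small matrix $\Phi$. Its optimality guarantees begin by assuming a fixed point. They do not say whether the optimal projection is one, or whether one exists at all.

This work answers both questions for the standard kernels of the ISM family, conic combinations included. For every inner-product kernel and every positive semi-definite label matrix, each global optimum is a fixed point, and each isolated global optimum has a positive eigengap. For every other standard kernel, the Gaussian among them, there are labeled datasets on which ISM has no fixed point.

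The positive result rests on a Bernstein-type inequality that holds across polynomials of different degrees. The same inequality gives a monotone version of ISM with no step size. For a kernel of degree $p$ and target dimension $q$, it reaches a fixed-point residual of $\varepsilon$ times the optimal value within $pq/\varepsilon$ steps.

## 1 Introduction

A reduced representation is easy to read when each new feature is a linear combination of the old ones. IKDR keeps this property by projecting first, and then scoring the projection with the Hilbert–Schmidt Independence Criterion [3]. The resulting problem is non-convex. Wu et al. [2] introduced ISM to solve it for the Gaussian kernel, and Wu et al. [1] extended the method to a family of kernels. Each kernel in the family has a matrix $\Phi$, which generally depends on the current projection. The guiding principle of [1] is that the optimal projection consists of the dominant eigenvectors of this matrix.

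The theorems of [1, 2] run in the other direction. They start from a fixed point of ISM with a large enough eigengap and derive second-order necessary conditions. At an optimum, first-order conditions show only that the projection is spanned by *some* eigenvectors of $\Phi$. If these are not the dominant ones, ISM leaves the optimum even when it is initialized there.

Related questions have been studied for other objectives. In Hartree–Fock theory the corresponding statement is the aufbau principle, and Bach et al. [4] proved it with a strict gap. It can fail for general energies [5]. Li [6] develops a general theory for maximization on the Stiefel manifold, assuming that an increase of the linearized objective yields a proportional increase of the true one. For $\Phi$ this assumption already fails with the cubic kernel (Section 4).

With a homogeneous polynomial kernel, IKDR contains symmetric Tucker approximation. In target dimension one, dominance then follows from Banach's theorem on symmetric multilinear forms [7]. In higher dimension, Jacobi rotations [10], shifted iterations [11] and projected gradient ascent [12] aim at first- or second-order critical points. Local conditions cannot settle our question, since even a strict local maximum can fail to be dominant (Section 4). To our knowledge, dominance was not previously known for general polynomial kernels, or for symmetric Tucker approximation beyond the matrix and rank-one cases.

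**Our Contributions.**

- We prove that global optima are fixed points of ISM for all inner-product kernels, with a sharp lower bound on their eigengap.
- We prove that no other standard ISM kernel guarantees even the existence of a fixed point. For the Gaussian kernel, two classes suffice for a counterexample.
- For polynomial inner-product kernels, we give a monotone version of ISM whose accumulation points are all fixed points. Its relative rate does not depend on the sample size, the ambient dimension or an eigengap.
- We deduce that a best symmetric Tucker approximation cannot be improved by changing a single factor.

## 2 A Standard Form for the ISM Family

Let $X\in\mathbb R^{n\times d}$ have rows $x_1^T,\dots,x_n^T$, let $\Gamma\in\mathbb R^{n\times n}$ be symmetric, and fix $1\le q<d$. Given a kernel $\kappa$, the IKDR problem is

$$\max_W\ \sum_{i,j}\Gamma_{ij}\,\kappa(W^Tx_i,W^Tx_j)\qquad\text{s.t.}\quad W\in\mathbb R^{d\times q},\ W^TW=I. \tag{1}$$

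For the kernels below, the objective depends only on the projection $P=WW^T$. We denote it by $F(P)$ and its maximum by $F^*$.

**Label Matrices.** For a *labeled dataset*, $\Gamma=HYY^TH$, where the columns of $Y$ are the class indicators and $H=I-\frac1n\mathbf 1\mathbf 1^T$. This matrix is positive semi-definite (PSD). So is $\Gamma$ in the unsupervised and semi-supervised $W$-subproblems of [1]. In alternative clustering it can be indefinite.

**Kernels.** An ISM kernel has the form $f(\beta)$ with $\beta=a(x_i,x_j)^TWW^Tb(x_i,x_j)$ [1, Definition 1]. In all five kernels tabulated there, $a=a_1x_i+a_2x_j$ and $b=b_1x_i+b_2x_j$ with constant coefficients, and $\beta$ is symmetric in $i,j$.

Symmetry means $a_1b_1=a_2b_2$, which implies $(a_1b_2+a_2b_1)^2\ge4(a_1b_1)^2$. Hence any such $\beta$ is a multiple of $\beta_t(W^Tx_i,W^Tx_j)$, where

$$\beta_t(x,y)=x^Ty-\tfrac t2\left(\|x\|^2+\|y\|^2\right),\qquad -1\le t\le1 .$$

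The value $t=0$ gives the inner product, and $t=1$ gives $-\frac12\|x-y\|^2$.

**Definition 1.** A *standard ISM kernel* is a finite sum $\kappa=\sum_l f_l(\beta_{t_l})$, where each $f_l$ is twice continuously differentiable on the range of $\beta_{t_l}$ and each term is a PSD kernel in every dimension. It is an *inner-product kernel* if every non-constant term has $t_l=0$.

We use the following theorem of Schoenberg [13]. If $g$ is continuous on $[-1,1]$ and $g(x^Ty)$ is PSD on the unit spheres of all dimensions, then $g$ is a power series with nonnegative coefficients that converges on $[-1,1]$. Applied to spheres of every radius, it shows that the inner-product kernels are the kernels $f(x^Ty)$ with $f(\beta)=\sum_m c_m\beta^m$ entire and all $c_m\ge0$.

**Fixed Points.** Put $A_t(x,y)=\frac12(xy^T+yx^T)-\frac t2(xx^T+yy^T)$, so that $\beta_t(W^Tx,W^Ty)=\operatorname{Tr}(PA_t(x,y))$. The matrix of [1] is the gradient of $F$ with respect to $P$:

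$$\Phi(P)=\sum_{i,j}\Gamma_{ij}\sum_l f_l'\big(\operatorname{Tr}(PA_{t_l}(x_i,x_j))\big)\,A_{t_l}(x_i,x_j). \tag{2}$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues. One step of ISM replaces $P$ by a projection $P_+$ onto eigenvectors for $\lambda_1,\dots,\lambda_q$. We call $P$ a *fixed point* if $P_+=P$ is an allowed choice. By Ky Fan's maximum principle, the *residual*

$$G(P)=\lambda_1+\dots+\lambda_q-\operatorname{Tr}(P\Phi(P))$$

is nonnegative and vanishes exactly at fixed points.

## 3 Characterizing the Kernels Whose Optima Are Fixed Points

**Inner-Product Kernels.** Given unit vectors $w\in\operatorname{range}P$ and $v\in\ker P$, we rotate $w$ toward $v$ and keep the rest of the subspace:

$$w_\theta=w\cos\theta+v\sin\theta,\qquad P_\theta=P-ww^T+w_\theta w_\theta^T. \tag{3}$$

**Theorem 1.** *Let $\kappa$ be an inner-product kernel and let $\Gamma$ be PSD. Then every global maximizer $P$ of Eq. (1) is a fixed point of ISM. Moreover, if $w$ and $v$ in Eq. (3) are eigenvectors of $\Phi(P)$ for $\lambda_q$ and $\lambda_{q+1}$, then*

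$$\lambda_q-\lambda_{q+1}\ \ge\ \frac1\pi\int_0^\pi\frac{F^*-F(P_\theta)}{\sin^2\theta}\,d\theta. \tag{4}$$

*In particular, the eigengap is positive unless $P$ lies on a circle of global maximizers.*

The proof, in Appendix A, has two lemmas. Lemma 1 is an inequality for vector-valued homogeneous polynomials on a circle. Its nodes and weights come from the interpolation formula of Riesz and Szegő [8, 9], and its top-degree case follows from that formula. The point of the lemma is that the same nodes and weights serve every lower degree $m$, with a gain proportional to $m$.

Lemma 2 writes $F(P_\theta)$ as a sum of squared norms of homogeneous polynomials of different degrees. The matrix $\Phi$ weights the term of degree $m$ by exactly $m$, so the inequalities add up.

**All Other Kernels.** Outside the inner-product class, ISM may have nothing to converge to. We prove the following in Appendix B.

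**Theorem 2.** *Let $\kappa$ be a standard ISM kernel that is not an inner-product kernel, and let $1\le q<d$. There is a labeled dataset in $\mathbb R^d$ such that*

$$\operatorname{Tr}(P\Phi(P))<\frac qd\operatorname{Tr}\Phi(P)\qquad\text{for every rank-}q\text{ projection }P. \tag{5}$$

*This persists under small perturbations of the data. Whenever Eq. (5) holds, ISM has no fixed point, and every step satisfies $\|P_+-P\|_2^2>\min(q,d-q)/d$.*

Since Eq. (1) always has a maximizer, the two theorems give a classification.

**Corollary 1.** *Fix $1\le q<d$. For a standard ISM kernel, the following are equivalent.*

1. *It is an inner-product kernel.*
2. *For all $X$ and all PSD $\Gamma$, every global maximizer is a fixed point of ISM.*
3. *On every labeled dataset, ISM has at least one fixed point.*

The polynomial kernel $(\beta+c)^p$ with $c\ge0$ has these properties. The Gaussian kernel does not, and neither does the Gaussian-plus-polynomial combination used in [1].

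**Two Classes Suffice for Radial Kernels.** The dataset in Theorem 2 may have many classes. The next result, proved in Appendix C, needs only two. It does not require a PSD kernel, so it also covers the multiquadratic kernel of [1].

**Proposition 1.** *Let $\kappa(x,y)=f(\|x-y\|^2)$, where $f\in C^1[0,\infty)$ is not affine and $f'$ has a finite limit at infinity. There is $a>0$ with the following property. Let one class consist of $N$ copies of the origin and the other of $N$ independent draws from $\mathcal N(0,aI_d)$. Then almost surely Eq. (5) holds for all large $N$. For the Gaussian kernel with bandwidth $\sigma$, one can take $a=2\sigma^2$.*

Setting $\sigma$ to the median pairwise distance, as in [1], does not exclude this failure. Add to both classes the same large number of copies of each of three points at mutual distance $\sigma$. Their contributions to $\Phi$ cancel, and $\sigma$ becomes the median distance.

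**A Monotone ISM Algorithm.** Even for polynomial kernels, the optimum can be a repelling fixed point (Section 4). Lemma 2 shows how to repair the iteration. If ISM proposes a rotation by an angle $\alpha$, we try the $p$ angles $(\alpha+r\pi)/p$.

> **Algorithm 1: ISM with Interpolation Steps**
>
> **Input:** data $X$, PSD $\Gamma$, an inner-product kernel whose $f$ is a polynomial of degree $p\ge1$, an initial $W$, a tolerance $\delta\ge0$.
>
> **Repeat:**
> 1. Compute $\Phi=\Phi(WW^T)$ and a matrix $V$ of $q$ dominant orthonormal eigenvectors. If $G(WW^T)\le\delta$, return $W$.
> 2. Compute an SVD $W^TV=U_1\operatorname{diag}(\cos\alpha_l)U_2^T$ with $\alpha_l\in[0,\pi/2]$. Let $w_l$ and $u_l$ be the columns of $WU_1$ and $VU_2$.
> 3. Choose $l$ to maximize $u_l^T\Phi u_l-w_l^T\Phi w_l$. Put $v=(u_l-w_l\cos\alpha_l)/\sin\alpha_l$.
> 4. For $r=0,\dots,p-1$, form a candidate from $WU_1$ by replacing $w_l$ with $w_l\cos\theta_r+v\sin\theta_r$, where $\theta_r=(\alpha_l+r\pi)/p$.
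> 5. Among these $p$ candidates and $V$, let $W$ be one with the largest objective.

**Theorem 3.** *The projections $P^{(0)},P^{(1)},\dots$ generated by Algorithm 1 satisfy*

$$F(P^{(k+1)})\ \ge\ F(P^{(k)})+\frac{G(P^{(k)})}{pq}. \tag{6}$$

*For $\delta>0$, the algorithm stops after at most $pq\,(F^*-F(P^{(0)}))/\delta$ updates. For $\delta=0$, either it stops at a fixed point or every accumulation point is a fixed point.*

The proof is in Appendix D. For comparison, [1, Theorem 2] provides a convergent subsequence by compactness but does not identify its limit.

**Symmetric Tensors.** Let $\mathcal T(P_1,\dots,P_p)$ denote a real order-$p$ tensor $\mathcal T$ multiplied by $P_s$ along mode $s$. The following is also proved in Appendix D.

**Corollary 2.** *Let $\mathcal T$ be symmetric, and let $P$ maximize $\|\mathcal T(P,\dots,P)\|_F$ over rank-$q$ projections. Then for every rank-$q$ projection $Q$,*

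$$\|\mathcal T(Q,P,\dots,P)\|_F\le\|\mathcal T(P,\dots,P)\|_F .$$

Thus a best symmetric Tucker approximation is a fixed point of higher-order orthogonal iteration [14], although that method is free to break the symmetry.

**Complexity Analysis.** A step of Algorithm 1 costs one ISM step, one $q\times q$ SVD and $p+1$ evaluations of $F$. Each evaluation takes $O(ndq+n^2q)$ operations and $n^2$ calls to $f$. Since $F\ge0$, the tolerance $\delta=\varepsilon F^*$ is reached within $pq/\varepsilon$ updates.

## 4 Examples

The examples below are exact calculations.

**The Optimum Can Repel ISM.** Let $d=2$, $q=1$ and $f(\beta)=(\beta+c)^p$ with $c\ge0$. Place $2p$ points on the unit circle at the angles $j\pi/p$, with alternating labels. The sum $\sum_j(-1)^j\cos^m(\theta-j\pi/p)$ vanishes for $m<p$ and is a positive multiple of $\cos p\theta$ for $m=p$. So for the line at angle $\theta$ and the unit vector $u$ at angle $\theta+\alpha$, Eq. (11) below gives

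$$F=F^*\cos^2p\theta,\qquad u^T\Phi u=pF^*\cos^2(p\theta+\alpha).$$

ISM is therefore the map $\theta\mapsto-(p-1)\theta$ modulo $\pi$. For $p\ge3$ it lowers $F$ near the optimum, and it converges from only countably many starting points. Such non-convergence is known for the symmetric tensor power method [15].

Here $G=p(F^*-F)$, so Algorithm 1 reaches the optimum in one step. Both Eq. (4) and Eq. (6) hold with equality, for every $p$.

**Quadratic Kernels.** The remaining examples use $f(\beta)=\beta^2$. Given symmetric matrices $B_c$, write $B_c=\sum_i g_{ci}x_ix_i^T$ for suitable points $x_i$, and put $\Gamma=\sum_c g_cg_c^T$. Then

$$F(P)=\sum_c\operatorname{Tr}(PB_cPB_c),\qquad \Phi(P)=2\sum_cB_cPB_c .$$

**Local Maxima Need Not Be Dominant.** Take $d=2$, $q=1$, $B_1=\operatorname{diag}(1,-5)$ and $B_2=\frac32(e_1e_2^T+e_2e_1^T)$. Then $F=1-3\sin^2\theta+27\sin^4\theta$, so the line through $e_1$ is a strict local maximum. Yet $\Phi(e_1e_1^T)=\operatorname{diag}(2,9/2)$. Gradient ascent stays at this point, whereas Algorithm 1 with small $\delta$ leaves it.

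**The Factor $q$ Is Necessary.** Let $d=2q$ and use the matrices $(e_ae_{q+b}^T+e_{q+b}e_a^T)/\sqrt2$ for $1\le a,b\le q$. In terms of the $q\times q$ blocks of $P$,

$$F=\operatorname{Tr}P_{11}\operatorname{Tr}P_{22}+\|P_{12}\|_F^2,\qquad \Phi=\begin{pmatrix}(\operatorname{Tr}P_{22})I&P_{12}\\P_{21}&(\operatorname{Tr}P_{11})I\end{pmatrix}.$$

Since $\operatorname{Tr}P=q$ and $P_{12}P_{21}=P_{11}-P_{11}^2$, we have $F\le q(q+1)/4$. Now take $P_{11}=\frac{1+z}2I$, $P_{22}=\frac{1-z}2I$ and $P_{12}=\frac12\sqrt{1-z^2}\,I$. Then

$$F=\tfrac14q(q+1)(1-z^2),\qquad G=\tfrac q2\Big(q+\sqrt{1+(q^2-1)z^2}\Big)-2F .$$

Hence $G/(F^*-F)\to q+1$ as $z\to0$. For $p=2$, no update rule can replace the denominator $2q$ in Eq. (6) by anything below $q+1$.

**The PSD Assumption Is Necessary.** If the $B_c$ form an orthonormal basis of the symmetric matrices, then $\Phi(P)=qI+P$. Replacing $\Gamma$ by $-\Gamma$ gives $\Phi(P)=-qI-P$, which has no fixed point.

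## 5 Conclusion

Among standard ISM kernels with PSD label matrices, the optimum is always a dominant eigenspace of $\Phi$ exactly when the kernel is an inner-product kernel. For polynomial inner-product kernels, $p$ explicit trial rotations make ISM monotone and drive its residual to zero. We do not claim that the fixed points found in this way are global optima. The negative results concern specially constructed data, and they do not measure how often the Gaussian kernel fails in practice.

## References

[1] C. Wu, J. Miller, Y. Chang, M. Sznaier, J. Dy. Solving interpretable kernel dimension reduction. NeurIPS, 2019. arXiv:1909.03093.

[2] C. Wu, S. Ioannidis, M. Sznaier, X. Li, D. Kaeli, J. Dy. Iterative spectral method for alternative clustering. AISTATS, 2018.

[3] A. Gretton, O. Bousquet, A. Smola, B. Schölkopf. Measuring statistical dependence with Hilbert–Schmidt norms. ALT, 2005.

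[4] V. Bach, E. H. Lieb, M. Loss, J. P. Solovej. There are no unfilled shells in unrestricted Hartree–Fock theory. Phys. Rev. Lett. 72, 1994.

[5] E. Cancès, G. Kemlin, A. Levitt. Convergence analysis of direct minimization and self-consistent iterations. SIAM J. Matrix Anal. Appl. 42, 2021.

[6] R.-C. Li. A theory of the NEPv approach for optimization on the Stiefel manifold. arXiv:2305.00091.

[7] S. Banach. Über homogene Polynome in $(L^2)$. Studia Math. 7, 1938.

[8] M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. Jahresber. Deutsch. Math.-Verein. 23, 1914.

[9] G. Szegő. Über einen Satz des Herrn Serge Bernstein. Schriften der Königsberger Gelehrten Gesellschaft 5, 1928.

[10] M. Ishteva, P.-A. Absil, P. Van Dooren. Jacobi algorithm for the best low multilinear rank approximation of symmetric tensors. SIAM J. Matrix Anal. Appl. 34, 2013.

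[11] P. A. Regalia. Monotonically convergent algorithms for symmetric tensor approximation. Linear Algebra Appl. 438, 2013.

[12] R. Jin, J. Kileel, T. G. Kolda, R. Ward. Scalable symmetric Tucker tensor decomposition. arXiv:2204.10824.

[13] I. J. Schoenberg. Positive definite functions on spheres. Duke Math. J. 9, 1942.

[14] L. De Lathauwer, B. De Moor, J. Vandewalle. On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. SIAM J. Matrix Anal. Appl. 21, 2000.

[15] E. Kofidis, P. A. Regalia. On the best rank-1 approximation of higher-order supersymmetric tensors. SIAM J. Matrix Anal. Appl. 23, 2002.

## Appendix A: Proof for Theorem 1

For an integer $N\ge1$ and $\alpha\in(0,\pi)$, define

$$\theta_r=\frac{\alpha+r\pi}N,\qquad \omega_r=\frac{\sin^2\alpha}{N^2\sin^2\theta_r},\qquad r=0,\dots,N-1 .$$

**Lemma 1.** *We have $\sum_r\omega_r=1$. If $\tau(\theta)$ is a vector-valued homogeneous polynomial of degree $m$ in $(\cos\theta,\sin\theta)$, with $1\le m\le N$, then*

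$$\sum_r\omega_r\|\tau(\theta_r)\|^2-\|\tau(0)\|^2\ \ge\ \frac mN\left(\Big\|\tau(0)\cos\alpha+\frac{\tau'(0)}m\sin\alpha\Big\|^2-\|\tau(0)\|^2\right). \tag{7}$$

*Proof.* Let $\zeta=e^{2\mathrm i\alpha}$. The numbers $z_r=e^{2\mathrm i\theta_r}$ are the $N$ roots of $z^N=\zeta$. Hence $\sum_rz_r^k$ equals $N\zeta^{k/N}$ if $N$ divides $k$, and vanishes otherwise. Also

$$\omega_r=\frac{|1+z_r+\dots+z_r^{N-1}|^2}{N^2}=\frac1{N^2}\sum_{|s|\le N}(N-|s|)\,z_r^s .$$

Multiply by $z_r^k$ with $0\le k\le N$ and sum over $r$. Only $s=-k$ and $s=N-k$ can contribute, so

$$\sum_r\omega_rz_r^k=1-\frac kN+\frac kN\zeta. \tag{8}$$

The case $k=0$ shows that the weights sum to one.

Write $\tau(\theta)=\sum_{a=0}^m\gamma_ae^{\mathrm i(2a-m)\theta}$ with complex vectors $\gamma_a$, and define

$$y_s=e^{\mathrm i\alpha}\sum_{a\ge s}\gamma_a+e^{-\mathrm i\alpha}\sum_{a<s}\gamma_a,\qquad s=1,\dots,m .$$

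We claim that

$$\sum_r\omega_r\|\tau(\theta_r)\|^2=\Big(1-\frac mN\Big)\|\tau(0)\|^2+\frac1N\sum_{s=1}^m\|y_s\|^2. \tag{9}$$

Both sides are Hermitian forms in the $\gamma_a$, so it suffices to compare the coefficients of $\gamma_b^*\gamma_a$ for $k=a-b\ge0$. On the left, the coefficient is given by Eq. (8). In $\|y_s\|^2$ it is $\zeta$ for the $k$ indices with $b<s\le a$, and $1$ for the other $m-k$ indices. The coefficient on the right is thus $1-\frac mN+\frac{k\zeta+m-k}N$, which agrees with Eq. (8).

Finally,

$$\frac1m\sum_sy_s=\frac1m\sum_a\big(ae^{\mathrm i\alpha}+(m-a)e^{-\mathrm i\alpha}\big)\gamma_a=\tau(0)\cos\alpha+\frac{\tau'(0)}m\sin\alpha .$$

Inserting $\sum_s\|y_s\|^2\ge m\|\frac1m\sum_sy_s\|^2$ into Eq. (9) gives Eq. (7). ∎

**Lemma 2.** *Let $\kappa(x,y)=f(x^Ty)$, where $f$ is a polynomial of degree at most $N$ with nonnegative coefficients, and let $\Gamma$ be PSD. For all $P,w,v$ as in Eq. (3),*

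$$\sum_r\omega_rF(P_{\theta_r})-F(P)\ \ge\ \frac1N\left(w_\alpha^T\Phi(P)w_\alpha-w^T\Phi(P)w\right). \tag{10}$$

*Proof.* Let $Q=P-ww^T$, which is PSD, and set

$$\Gamma^{(m)}_{ij}=\Gamma_{ij}\,f^{(m)}(x_i^TQx_j)/m!\,.$$

The derivatives of $f$ have nonnegative coefficients, so $\Gamma^{(m)}$ is PSD by the Schur product theorem. Write $\Gamma^{(m)}_{ij}=g_{mi}^Tg_{mj}$ for real vectors $g_{mi}$.

Extend $F$ to all symmetric matrices by $F(S)=\sum_{i,j}\Gamma_{ij}f(x_i^TSx_j)$. Taylor's formula gives

$$F(Q+S)=F(Q)+\sum_{m=1}^N\sum_{i,j}g_{mi}^Tg_{mj}\,(x_i^TSx_j)^m .$$

Put $\tau_m(\theta)=\sum_ig_{mi}(x_i^Tw_\theta)^m$, and note that

$$\sum_ig_{mi}(x_i^Tw)^{m-1}x_i^Tw_\alpha=\tau_m(0)\cos\alpha+\frac{\tau_m'(0)}m\sin\alpha .$$

First take $S=w_\theta w_\theta^T$. Then take $S=ww^T+\epsilon\,w_\alpha w_\alpha^T$ and differentiate at $\epsilon=0$. This yields

$$\begin{aligned}
F(P_\theta)&=F(Q)+\sum_{m=1}^N\|\tau_m(\theta)\|^2,\\
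w_\alpha^T\Phi(P)w_\alpha&=\sum_{m=1}^Nm\,\Big\|\tau_m(0)\cos\alpha+\frac{\tau_m'(0)}m\sin\alpha\Big\|^2 .
\end{aligned} \tag{11}$$

The second formula holds for every real $\alpha$, including $\alpha=0$. Summing Eq. (7) over $m$ gives Eq. (10). ∎

*Proof of Theorem 1.* Fix any $P,w,v$ as in Eq. (3), and let $\varphi(\theta)=F(P_\theta)$. This function is smooth and $\pi$-periodic. For any such function,

$$|\varphi(\theta)+\varphi(-\theta)-2\varphi(0)|\le\|\varphi''\|_\infty\operatorname{dist}(\theta,\pi\mathbb Z)^2\le\tfrac{\pi^2}4\|\varphi''\|_\infty\sin^2\theta. \tag{12}$$

Suppose first that $f$ is a polynomial. Apply Lemma 2 with $\alpha=\pi/2$ and $N\ge\deg f$. The nodes $\theta_r=(r+\frac12)\pi/N$ are symmetric under $\theta\mapsto\pi-\theta$, so

$$v^T\Phi v-w^T\Phi w\le\frac1N\sum_r\frac{\varphi(\theta_r)+\varphi(-\theta_r)-2\varphi(0)}{2\sin^2\theta_r}.$$

By Eq. (12), the right side is a Riemann sum of a bounded continuous function on $(0,\pi)$. Letting $N\to\infty$ gives

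$$v^T\Phi v-w^T\Phi w\le\frac1\pi\int_0^\pi\frac{\varphi(\theta)+\varphi(-\theta)-2\varphi(0)}{2\sin^2\theta}\,d\theta. \tag{13}$$

For entire $f$, apply Eq. (13) to its Taylor polynomials. The corresponding matrices $\Phi$ converge, and the functions $\varphi$ converge in $C^2$. By Eq. (12) the integrals converge too. So Eq. (13) holds for every inner-product kernel.

Now let $P$ be a global maximizer. Then $0=\varphi'(0)=2v^T\Phi w$ for all admissible $w,v$, so the range and kernel of $P$ are invariant under $\Phi$. Since $\varphi\le\varphi(0)=F^*$, Eq. (13) becomes

$$w^T\Phi w-v^T\Phi v\ge\frac1\pi\int_0^\pi\frac{F^*-\varphi(\theta)}{\sin^2\theta}\,d\theta\ge0 .$$

Every eigenvalue on the range of $P$ is therefore at least every eigenvalue on its kernel, and $P$ is a fixed point. Choosing eigenvectors for $\lambda_q$ and $\lambda_{q+1}$ gives Eq. (4). The integral vanishes only if $\varphi\equiv F^*$. ∎

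## Appendix B: Proof for Theorem 2

Lemma 3 finds a scalar function that detects the terms with $t_l\ne0$. Lemma 4 uses it to violate dominance on average over $P$. A symmetrization then makes the violation hold at every $P$.

**Lemma 3.** *If $\kappa$ is standard but not an inner-product kernel, then $g(s)=\sum_lf_l'(-t_ls/2)$ is convex and non-constant on $[0,\infty)$.*

*Proof.* Consider one term $f(\beta_t)$ and the corresponding summand $g_l(s)=f'(-ts/2)$.

Given points $z_i$ and reals $c_i$, apply positive semi-definiteness in one more dimension to the points $(z_i,\pm\epsilon)$ with coefficients $\pm c_i/(2\epsilon)$. As $\epsilon\to0$, this gives $\sum_{i,j}c_ic_jf'(\beta_t(z_i,z_j))\ge0$. So $f'(\beta_t)$ is PSD in every dimension.

Apply this fact to the points $\sqrt{s_i}\,e_{ir}$, $r=1,\dots,N$, with coefficients $c_i/N$, where all the $e_{ir}$ are orthonormal. As $N\to\infty$, this gives $\sum_{i,j}c_ic_jg_l(s_i+s_j)\ge0$. Hence $g_l\ge0$ and

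$$g_l(s+s')\le\sqrt{g_l(2s)g_l(2s')}\le\tfrac12\big(g_l(2s)+g_l(2s')\big). \tag{14}$$

Each $g_l$ is continuous and midpoint convex, so it is convex, and so is $g$.

Suppose $g$ is constant. Then each $g_l$ is affine, so equality holds throughout Eq. (14). This forces $g_l$ to be constant.

For a term with $t\ne0$, it follows that $f$ is affine on the half-line $\{-ts/2:s\ge0\}$. If $|t|=1$, this half-line is the whole range of $\beta_t$. If $|t|<1$, restrict the kernel to spheres of radius $\rho$. Schoenberg's theorem shows that $z\mapsto f(\rho^2(z-t))$ is analytic on $(-1,1)$. Since $\rho$ is arbitrary, $f$ is analytic on $\mathbb R$. In both cases $f(\beta)=c_0+c_1\beta$ on the whole range.

The PSD condition at the two points $0$ and $y$ now reads

$$\big(c_0-\tfrac12c_1t\|y\|^2\big)^2\le c_0\big(c_0+c_1(1-t)\|y\|^2\big).$$

Letting $\|y\|\to\infty$ gives $c_1=0$. So every term with $t_l\ne0$ is constant, contrary to the hypothesis. ∎

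Put $M_P=\frac1qP-\frac1{d-q}(I-P)$. Eq. (5) is equivalent to $\operatorname{Tr}(M_P\Phi(P))<0$. By Eq. (2), this trace equals $\sum_{i,j}\Gamma_{ij}D_P(x_i,x_j)$, where

$$D_P(x,y)=\sum_lf_l'\big(\operatorname{Tr}(PA_{t_l}(x,y))\big)\operatorname{Tr}\big(M_PA_{t_l}(x,y)\big).$$

Let $D(x,y)=\mathbb E\,D_P(x,y)$, with $P$ a uniformly random rank-$q$ projection.

**Lemma 4.** *Under the hypothesis of Lemma 3, there are finitely many points $z_i\in\mathbb R^d$ and integers $c_i$ with $\sum_ic_i=0$ and $\sum_{i,j}c_ic_jD(z_i,z_j)<0$.*

*Proof.* By rational approximation and scaling, it suffices to find real $c_i$. Suppose there are none. Then $D$ defines a PSD bilinear form on finitely supported signed measures of total mass zero.

Since $\mathbb EM_P=0$, we may replace $f_l'$ by $f_l'-f_l'(0)$ in the definition of $D$. Hence $D(x,y)=O((\|x\|+\|y\|)^4)$ near the origin.

Fix $y\ne0$, and apply the Cauchy–Schwarz inequality to the measures $\delta_{\epsilon y}-\delta_0$ and $\delta_y-\delta_0$. The first has squared norm $O(\epsilon^4)$. Their inner product is $D(\epsilon y,y)-D(0,y)+O(\epsilon^4)$. Therefore

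$$D(\epsilon y,y)-D(0,y)=O(\epsilon^2). \tag{15}$$

Let $s=\|y\|^2$, $R=\|Py\|^2/s$ and $Z=\frac Rq-\frac{1-R}{d-q}$. The variable $R$ has the $\mathrm{Beta}(\frac q2,\frac{d-q}2)$ law. The variable $Z$ has mean zero and the sign of $R-q/d$. With $b_l(\epsilon)=\epsilon-\frac{t_l}2(1+\epsilon^2)$, we have $A_{t_l}(\epsilon y,y)=b_l(\epsilon)yy^T$, so

$$D(\epsilon y,y)=\sum_l s\,b_l(\epsilon)\,\mathbb E\big[f_l'(b_l(\epsilon)sR)\,Z\big].$$

Differentiate at $\epsilon=0$, using $b_l(0)=-t_l/2$ and $b_l'(0)=1$. By Eq. (15),

$$0=s\,\mathbb E\big[(g(sR)+sR\,g'(sR))Z\big]=s\,\frac{d}{ds}\Big(s\,\mathbb E[g(sR)Z]\Big).$$

The function $s\,\mathbb E[g(sR)Z]$ is thus constant for $s>0$, and it tends to zero as $s\to0$. So $\mathbb E[g(sR)Z]=0$ for all $s>0$.

By Lemma 3, $g$ is monotone and non-constant on some interval $[0,s]$: take $s$ small if $g'(0)<0$, and large otherwise. For this $s$, the quantity $(g(sR)-g(sq/d))Z$ is continuous in $R\in[0,1]$, has one sign, and is not identically zero. Its expectation equals $\mathbb E[g(sR)Z]$ and is nonzero, a contradiction. ∎

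*Proof of Theorem 2.* Take $z_i,c_i$ from Lemma 4 and put $h(P)=\sum_{i,j}c_ic_jD_P(z_i,z_j)$. This function is continuous and has negative mean. Apply the uniform law of large numbers, on the compact set of projections, to independent Haar orthogonal matrices. It gives orthogonal matrices $O_1,\dots,O_N$ with

$$\sum_{k=1}^Nh(O_k^TPO_k)<0\qquad\text{for every }P.$$

We build a dataset on the sites $O_kz_i$, indexed by the pairs $(k,i)$. Fix an integer $L>\max_i|c_i|$. There are $2N$ classes, indexed by $(k,\pm)$. Class $(k,\pm)$ contains $L\pm c_i$ copies of site $(k,i)$ for each $i$, and $L$ copies of every other site.

All classes have the same size, and each site occurs $2NL$ times in total. The centered indicator of a class is its indicator minus $1/(2N)$. For class $(k,\pm)$, it sums to $\pm c_i$ over the copies of site $(k,i)$, and to zero over the copies of any other site. Since $D_P(Ox,Oy)=D_{O^TPO}(x,y)$, we get

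$$\operatorname{Tr}(M_P\Phi(P))=2\sum_{k=1}^Nh(O_k^TPO_k)<0 .$$

This is Eq. (5). By continuity and compactness, it survives small perturbations of the points.

Finally, assume Eq. (5) and let $\rho=\|P_+-P\|_2$. Subtracting $\lambda_qI$ from $\Phi$ does not affect Eq. (5). After this shift, $\Phi=\Phi_+-\Phi_-$, where $\Phi_+$ and $\Phi_-$ are PSD and supported on the range and kernel of $P_+$, respectively. Unit vectors $u$ in these two spaces satisfy $\|Pu\|^2\ge1-\rho^2$ and $\|Pu\|^2\le\rho^2$, respectively. Hence

$$0>\operatorname{Tr}(P\Phi)-\frac qd\operatorname{Tr}\Phi\ge\Big(1-\frac qd-\rho^2\Big)\operatorname{Tr}\Phi_++\Big(\frac qd-\rho^2\Big)\operatorname{Tr}\Phi_- .$$

This forces $\rho^2>\min(q,d-q)/d$. In particular, $P_+\ne P$. ∎

## Appendix C: Proof for Proposition 1

Here $\Phi(P)=\sum_{i,j}\Gamma_{ij}f'(\|P(x_i-x_j)\|^2)(x_i-x_j)(x_i-x_j)^T$. For two classes of equal size, $\Gamma_{ij}$ equals $\frac12$ within a class and $-\frac12$ across classes.

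Let $\xi_1,\dots,\xi_N$ be the Gaussian draws, and put $\psi_P(\xi)=f'(\|P\xi\|^2)\,\xi^TM_P\xi$. Then

$$\frac2{N^2}\operatorname{Tr}(M_P\Phi(P))=\frac1{N^2}\sum_{i,j}\psi_P(\xi_i-\xi_j)-\frac2N\sum_i\psi_P(\xi_i). \tag{16}$$

For $\xi\sim\mathcal N(0,aI)$, the vectors $P\xi$ and $(I-P)\xi$ are independent. So $\mathbb E\psi_P(\xi)=a\,\eta(a)$, where

$$\eta(a)=\mathbb E\big[f'(aR)(R/q-1)\big],\qquad R\sim\chi_q^2 .$$

Since $f'$ is bounded, $|\psi_P(\xi)|\le C\|\xi\|^2$ uniformly in $P$. Also $\psi_P(\xi)$ is continuous in $P$. Apply the strong laws for means and U-statistics to the supremum and infimum of $\psi_P$ over each ball of a fine finite cover of the projections. It follows that Eq. (16) converges almost surely, uniformly in $P$, to $2a(\eta(2a)-\eta(a))$.

It remains to find $a$ with $\eta(2a)<\eta(a)$. By dominated convergence, $\eta$ tends to zero at both $0$ and $\infty$. If $\eta(2a)\ge\eta(a)$ held for all $a$, then

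$$0=\lim_{k\to\infty}\eta(2^{-k}a)\le\eta(a)\le\lim_{k\to\infty}\eta(2^ka)=0 .$$

Differentiating the density of $aR$ in $a$ shows that $\eta(a)=\frac{2a}q\frac d{da}\mathbb Ef'(aR)$. So $\eta\equiv0$ would give $\mathbb Ef'(aR)\equiv f'(0)$. The Laplace transform of $(f'(s)-f'(0))s^{q/2-1}$ would then vanish, making $f$ affine. This contradiction proves that a suitable $a$ exists.

For $f(s)=e^{-s/(2\sigma^2)}$, the same formula gives $\eta(a)=\frac a{2\sigma^4}(1+a/\sigma^2)^{-q/2-1}$. At $a=2\sigma^2$,

$$\eta(2a)/\eta(a)=2(3/5)^{q/2+1}\le2(3/5)^{3/2}<1 .\qquad∎$$

## Appendix D: Proofs for Theorem 3 and Corollary 2

*Proof of Theorem 3.* Consider an update from $P$, so that $G(P)>0$. The vectors $w_l$ and $u_l$ are orthonormal bases of the ranges of $W$ and $V$. Therefore

$$G(P)=\sum_{l=1}^q\big(u_l^T\Phi u_l-w_l^T\Phi w_l\big).$$

The chosen term is at least $G(P)/q>0$, so $u_l\ne w_l$ and $\alpha_l>0$. The SVD gives $Pu_l=w_l\cos\alpha_l$. Hence $v$ is a unit vector in $\ker P$, and $u_l=w_l\cos\alpha_l+v\sin\alpha_l$.

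Apply Lemma 2 with $w=w_l$, $\alpha=\alpha_l$ and $N=p$. A weighted average of the objectives of the $p$ candidates is at least $F(P)+G(P)/(pq)$. This proves Eq. (6).

Summing over the updates gives

$$\sum_kG(P^{(k)})\le pq\,\big(F^*-F(P^{(0)})\big).$$

Each update has $G(P^{(k)})>\delta$, which bounds their number when $\delta>0$. If the algorithm never stops, then $G(P^{(k)})\to0$. Since $G$ is continuous, it vanishes at every accumulation point. ∎

*Proof of Corollary 2.* The tensors $x^{\otimes p}$ span the symmetric tensors, so we can write $\mathcal T=\sum_ig_ix_i^{\otimes p}$. Take $\Gamma=gg^T$ and $f(\beta)=\beta^p$. Then for every projection $Q$,

$$F(P)=\|\mathcal T(P,\dots,P)\|_F^2,\qquad\operatorname{Tr}(Q\Phi(P))=p\,\|\mathcal T(Q,P,\dots,P)\|_F^2 .$$

By Theorem 1 and Ky Fan's principle, $Q=P$ maximizes $\operatorname{Tr}(Q\Phi(P))$ over rank-$q$ projections. ∎
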